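\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\wdt}{\widetilde}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\bf On the poles and vanishing moments of two-channel paraunitary filter banks with rational coefficients}
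\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip+0.6cm

{\small{\bf Abstract.} We study how far the zeros and poles of a two-channel paraunitary filter bank can be preassigned when its coefficients have to be rational numbers. We prove that $K$ vanishing moments require at least $\lfloor K/2\rfloor$ poles, whatever the degree of the numerator, and that this bound is attained. We then show that every finite set of poles admits only a bounded number of vanishing moments, even if the multiplicities are unrestricted. For poles at rational points the bound is explicit, and a construction matches it up to a fixed shift in the $2$-adic data of the poles. In particular, the largest number of vanishing moments attainable with rational poles of height at most $h$ outside the unit circle has the exact order $h^{\log_2(2+\sqrt3)}$.}

\vskip+0.2cm \noindent {\small {\em MSC:} 42C40, 47A68, 11E25, 11S80}

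\vskip+0.2cm \noindent {\small {\em Keywords:} Paraunitary matrix functions, exact arithmetic, vanishing moments, recursive filters, $2$-adic analysis}

\section{Introduction}

A two-channel paraunitary filter bank is described by its low-pass filter, a rational function $H$ with real coefficients such that
\begin{equation}\label{QMF}
H(z)H(1/z)+H(-z)H(-1/z)=1,\qquad H(1)=1.
\end{equation}
Such functions are the basis of subband coding \cite{Vai} and of the construction of orthonormal wavelets \cite{Dau,HV}. The order $K(H)$ of the zero of $H$ at $z=-1$ is the number of {\em vanishing moments}. If we write
\begin{equation}\label{HAB}
H(z)=\frac{1+z}{2}A(z^2)+\frac{1-z}{2}B(z^2),
\end{equation}
then \eqref{QMF} says that $(A,B)$ is the first row of a $2\times2$ paraunitary matrix and $A(1)=1$. By the {\em poles of the filter} we mean the poles of this row in $\bC\setminus\{0\}$. They are the squares of the nonzero finite poles of the function $H$. Their number, with multiplicities, is denoted by $d(H)$.

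Over the real numbers, $K(H)$ is not restricted by the poles: the Daubechies filters have $d(H)=0$ and any number of vanishing moments. Their coefficients are in general irrational, and several authors have looked for filters better suited to exact arithmetic. Polynomial filter banks over number fields are studied in \cite{Kla,HZ}, and polynomial filter banks are approximated in \cite{EGL,EL} by exactly paraunitary ones with coefficients in $\bQ$. Filters with poles and many vanishing moments are constructed in \cite{HV,Sel}.

Ephremidze, Mishuris and Spitkovsky extended the exact form of the Janashia--Lagvilava method from polynomials to rational functions. One of their results can be stated as follows.

\smallskip
{\bf Theorem} (\cite[Th. 1.3]{EMS}). {\em Suppose that rational functions $v_1,\ldots,v_m$ have neither poles nor common zeros in the open unit disk, and that $\sum|v_i|^2=1$ on its boundary. Then the row $(v_1,\ldots,v_{m-1},\wdt{v_m})$, where $\wdt v(z)=\overline{v(1/\bar z)}$, can be completed exactly to a paraunitary matrix.}
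\smallskip

This theorem is proposed in \cite{EMS} as a tool for the exact design of filter banks with preassigned zeros and poles, zeros on the boundary included. It is illustrated by a computation over $\bQ$. The first row, however, is assumed to be given, and it is left open which zeros and poles an exact row can have. In the present paper we take up this question for the zero that matters most in wavelet theory.

From now on, an {\em exact filter} is a solution $H\in\bQ(z)$ of \eqref{QMF}. It is called {\em stable} if $A$ and $B$ are analytic in the closed unit disk. Our first result is a lower bound for the number of poles.

\begin{theorem}\label{Th1}
Every exact filter satisfies
\begin{equation}\label{Kd}
K(H)\leq 2d(H)+1.
\end{equation}
For each $d\geq0$ there is a stable exact filter with $d(H)=d$ and $K(H)=2d+1$.
\end{theorem}

The degree of the numerator does not enter \eqref{Kd}. One could still hope to fix the positions of the poles in advance, and to gain vanishing moments by raising their multiplicities. This works only up to a point.

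For a set $\calP\subset\bC\setminus\{0\}$, let $K(\calP)$ be the supremum of $K(H)$ over all exact filters whose poles belong to $\calP$. Neither the multiplicities nor the degree of the numerator are restricted.

\begin{theorem}\label{Th2}
$K(\calP)<\infty$ for every finite set $\calP$.
\end{theorem}

When the poles are rational numbers, we determine the size of $K(\calP)$. For a rational $a\neq\pm1$, let $k(a)\in\bZ$ be the exponent of $2$ in $(a-1)/(a+1)$. Thus $k(a)=k>0$ means that $a-1$ is $2^{k+1}$ times a ratio of odd integers. For a finite set $\calK\subset\bZ$ whose positive elements are $k_1<\ldots<k_r$, put
\begin{equation}\label{Ndef}
N(\calK)=n_1+\ldots+n_r,\quad\text{where}\quad n_l=k_l+2\sum\nolimits_{j<l}(k_l-k_j)n_j,
\end{equation}
with $N(\calK)=0$ if $r=0$.

\begin{theorem}\label{Th3}
Let $\calP$ be a finite set of rational numbers outside $[-1,1]$. Put $\calK=\{k(a):a\in\calP\}$ and $\calK-5=\{k-5:k\in\calK\}$. Then
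\begin{equation}\label{two}
2N(\calK-5)+1\leq K(\calP)\leq 2N(\calK)+1,
\end{equation}
and the lower estimate is provided by a stable filter. In particular, for a single pole $a$ with $k=k(a)\geq0$,
$$
2k-9\leq K(\{a\})\leq 2k+1.
$$
\end{theorem}

\begin{corollary}\label{Cor1}
For $h\geq2$, let $\calP_h$ consist of all fractions $p/q$ with integers $0<q<|p|\leq h$. There are absolute constants $C_1,C_2>0$ such that
$$
C_1h^{\sigma}\leq K(\calP_h)\leq C_2h^{\sigma},\qquad \sigma=\log_2(2+\sqrt3)=1.8999\ldots
$$
\end{corollary}

\begin{remark}
These results do not contradict the completion theorem of \cite{EMS}. They limit the rows to which it can be applied over $\bQ$. Inequality \eqref{Kd} and Theorem \ref{Th2} also hold over $\bQ(\sqrt5)$, the other field in which computations are carried out in \cite{EMS}; see Remark \ref{RemF}.
\end{remark}

\begin{remark}
We claim no novelty for the polynomial case $d=0$ of \eqref{Kd}, which can be read off from the lattice factorization \cite{Vai}. The filters attaining \eqref{Kd} are not new either: they are formed from Thiran's all-pass functions \cite{Thi}. To the best of our knowledge, their optimality over $\bQ$ is new, as are Theorems \ref{Th2} and \ref{Th3}. The idea that the prime $2$ obstructs identities between squares in $\bQ(x)$ is familiar from the work of Pourchet \cite{Pou}.
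\end{remark}

Section 2 fixes the notation, and Section 3 translates the problem into a quadratic equation. Section 4 contains the auxiliary lemmas. Theorem \ref{Th1} is proved in Section 5, and Theorem \ref{Th2} and the upper estimate in \eqref{two} in Section 6. The matching construction is given in Section 7, and Section 8 contains examples.

\section{Notation and definitions}

Let $\bT$ be the unit circle and let $I$ be the $2\times2$ identity matrix. The argument of $A$ and $B$ is denoted by $w$. We also use the variables
$$
s=\frac{w-1}{w+1},\qquad x=s^2,\qquad t=\artanh s=\tfrac12\ln w,
$$
the last one near $s=0$ only. A function keeps its name after a change of variable. The exterior of $\bT$ corresponds to $\Re s>0$, and the points $w=1,0,\infty$ correspond to $s=0,-1,1$.

For a function $f$ with real coefficients, $\wdt f(w)=f(1/w)$, that is, $\wdt f(s)=f(-s)$. For a matrix function $U=[u_{ij}]$ we put $\wdt U=[\wdt{u_{ji}}]$, and $U$ is paraunitary if $U\wdt U=I$. The multiplicity of a pole of the row $(A,B)$ is the larger of its multiplicities for $A$ and for $B$. For a function $f$ of $x$, the order of its zero at $x=0$ is denoted by $\ord f$.

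As usual, $\bZ_p$ and $\bQ_p$ are the $p$-adic integers and numbers. We fix an embedding of the algebraic numbers into an algebraic closure $\overline{\bQ}_2$ of $\bQ_2$. Its absolute value is normalized by $|2|_2=1/2$, and $\log$ stands for $\log_2$. The {\em cell} of a point $\xi\in\overline{\bQ}_2\setminus\{0\}$ is the set $\{x:|x-\xi|_2<|\xi|_2\}$. The cells form a partition of $\overline{\bQ}_2\setminus\{0\}$, and $|x|_2$ is constant on each of them.

For a fixed $K$, a {\em jet} is a $2\times2$ matrix over $\bQ[s]/(s^K)$ or $\bQ_p[s]/(s^K)$. The rational jets congruent to $I$ modulo $s$ form a nilpotent group $\calU_K$.

\section{Preliminary observations}

\subsection*{3.1}
Formula \eqref{HAB} is a one-to-one correspondence between exact filters and pairs $A,B\in\bQ(w)$ with
\begin{equation}\label{unit}
A\wdt A+B\wdt B=1,\qquad A(1)=1,\qquad B(1)=0.
\end{equation}
Such functions have no poles on $\bT$. Substituting $z=-e^{t}$ in \eqref{HAB}, we see that $K(H)\geq K$ if and only if
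\begin{equation}\label{mom}
B/A=\tanh(t/2)+O(s^K).
\end{equation}

\subsection*{3.2}
With an exact filter we associate, as in the Hopf map, the functions
$$
\alpha=A\wdt A-B\wdt B,\qquad \beta=A\wdt B+B\wdt A,\qquad \gamma=\frac{B\wdt A-A\wdt B}{s}.
$$
They are even in $s$, so they belong to $\bQ(x)$. By \eqref{unit},
\begin{equation}\label{quad}
\alpha^2+\beta^2-x\gamma^2=1.
\end{equation}
All our bounds come from the single function
$$
\varphi=\alpha+\beta-\gamma.
$$
With $\varrho=B/A$ we have
$$
\varphi=A\wdt A\Big(1-\varrho\wdt\varrho+\varrho+\wdt\varrho-\frac{\varrho-\wdt\varrho}{s}\Big).
$$
The function $\tau=\tanh(t/2)$ is odd in $s$ and satisfies $1+\tau^2=2\tau/s$. Hence \eqref{mom} gives $\varphi=O(s^{K-1})$, and therefore
\begin{equation}\label{Kord}
K(H)\leq2\ord\varphi+1.
\end{equation}

The functions $A$ and $B$ have a common denominator $D(s)(1-s^2)^n$, where $\deg D=d(H)$ and $D(0)\neq0$. The product $D(s)D(-s)$ is a polynomial of degree $d(H)$ in $x$. Consequently, apart from $x=1$, the function $\varphi$ has at most $d(H)$ finite poles, counted with multiplicities. They are among the points
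\begin{equation}\label{xa}
x(a)=\Big(\frac{a-1}{a+1}\Big)^2\neq0,
\end{equation}
where $a$ runs over the poles of the filter.

\subsection*{3.3}
Let $f=C\prod_\omega(x-\omega)^{m(\omega)}\in\overline{\bQ}_2(x)$, where $m(\omega)\in\bZ$. Its Gauss norm on the disk $|x-\xi|_2\leq R$ is
\begin{equation}\label{Gauss}
\|f\|_{\xi,R}=|C|_2\prod\nolimits_\omega\max(R,|\omega-\xi|_2)^{m(\omega)}.
\end{equation}
We use the following standard facts (see \cite[Ch. 6]{Rob}).

(a) The Gauss norm is a non-Archimedean absolute value on $\overline{\bQ}_2(x)$. It is continuous in $R$ and does not depend on the choice of the center in the disk.

(b) If $f$ has no poles in $0<|x-\xi|_2\leq R$ and $\sum b_n(x-\xi)^n$ is its Laurent series, then $\|f\|_{\xi,R}=\max|b_n|_2R^n$.

(c) If $|x_*-\xi|_2\leq R$ and $f$ has no zeros or poles in $|x-x_*|_2<R$, then $|f(x_*)|_2=\|f\|_{\xi,R}$.

The functions $f\in\bQ_2(x)$ with $\|f\|_{0,1}\leq1$ will be called {\em integral}. They form a valuation ring with maximal ideal $(2)$ and residue field $\mathbb F_2(x)$.

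\section{Some auxiliary lemmas}

The first two lemmas bound the solutions of \eqref{quad} independently of their degrees.

\begin{lemma}\label{L1}
Let $e=y$ or $e=1+2y$. If $f_1,f_2,f_3\in\bQ_2(y)$ satisfy $f_1^2+f_2^2-ef_3^2=1$, then they are integral.
\end{lemma}

\begin{proof}
Otherwise, multiplication by a positive power of $2$ produces integral functions $g_1,g_2,g_3$, not all divisible by $2$, such that
\begin{equation}\label{mod4}
g_1^2+g_2^2-eg_3^2\equiv0\pmod 4.
\end{equation}

Let $e=y$. Then $(g_1+g_2)^2\equiv yg_3^2\pmod2$. Since $y$ is not a square in $\mathbb F_2(y)$, we get $g_3\equiv0$ and $g_1\equiv g_2\pmod 2$. Now \eqref{mod4} reads $2g_1^2\equiv0\pmod4$. Thus all three functions are divisible by $2$, a contradiction.

Let $e=1+2y$. Then $g_3\equiv g_1+g_2\pmod2$, so $g_3^2\equiv(g_1+g_2)^2\pmod4$. Hence \eqref{mod4} gives $g_1g_2=y(g_1+g_2)^2$ in $\mathbb F_2(y)$. If $g_1+g_2=0$ in this field, then all three functions vanish in it. Otherwise $g=g_1/(g_1+g_2)$ satisfies $g^2+g=y$. This is impossible, because $g^2+g$ cannot have a simple pole at infinity.
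\end{proof}

\begin{corollary}\label{C1}
Let $\varphi=C\prod(x-\omega)^{m(\omega)}$ be associated with an exact filter. Then
\begin{equation}\label{bal}
\|\varphi\|_{0,1}=1\quad\text{and}\quad\sum\nolimits_{|\omega|_2<1}m(\omega)=0.
\end{equation}
\end{corollary}

\begin{proof}
By Lemma \ref{L1}, we may reduce \eqref{quad} modulo $2$, which gives $(\alpha+\beta+1)^2\equiv x\gamma^2$. Hence $\gamma\equiv0$ and $\alpha+\beta\equiv1$, so that $\|\varphi-1\|_{0,1}<1$. By continuity, $\|\varphi\|_{0,R}=1$ for all $R$ close to $1$. On the other hand, for $R<1$ close to $1$, formula \eqref{Gauss} shows that $\|\varphi\|_{0,R}$ is a constant times the power of $R$ whose exponent is the sum in \eqref{bal}.
\end{proof}

\begin{lemma}\label{L2}
In every cell there is a point $\xi$ with the following property. For some radii $R<|\xi|_2$ arbitrarily close to $|\xi|_2$, all solutions of \eqref{quad} in $\bQ_2(x)$ satisfy
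$$
\|\alpha\|_{\xi,R}\leq2,\qquad\|\beta\|_{\xi,R}\leq2,\qquad\|\gamma\|_{\xi,R}\leq2|\xi|_2^{-1/2}.
$$
\end{lemma}

\begin{proof}
Let $|x|_2=2^{-p/q}$ on the cell, and let $\pi^q=2$. Every unit of $\overline{\bQ}_2$ is at distance less than $1$ from a root of unity of odd order. Hence the cell contains a point $\xi=\zeta\pi^p$, where $\zeta$ is such a root. Put $L_0=\bQ_2(\zeta)$ and $L=L_0(\pi)$. The field $L_0$ is unramified, and $[L:L_0]=q$.

Write $q=2^nq'$ with $q'$ odd. Choose an integer $\lambda$ of $L_0$ with odd trace, and put $u=1-\lambda\pi^{q'}$. Then $|u-1|_2<1$, and the norm of $u$ from $L$ to $L_0$ is $(1-2\lambda^{2^n})^{q'}$. The traces of $\lambda^{2^n}$ and $\lambda$ agree modulo $2$, so the norm of $u$ from $L$ to $\bQ_2$ is congruent to $-1$ modulo $4$. The same is true of its norm from any extension $L'$ of $L$ of odd degree.

The norm of a sum of two squares is a sum of two squares, whereas a number congruent to $-1$ modulo $4$ is not such a sum in $\bQ_2$. Thus $u$ is not a sum of two squares in $L'$. The nonzero sums of two squares form a group. Therefore, for every nonzero $x\in L'$, at least one of $x$ and $ux$ is not a sum of two squares in $L'$.

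Let $\theta$ be a root of large odd order of a prime element of $L$. Then $|u-1|_2<|\theta|_2<1$, and $R=|\theta\xi|_2$ is as close to $|\xi|_2$ as we wish. Consider the points $\xi(1+\theta\varepsilon)$, where $\varepsilon$ is a root of unity of odd order such that $L'=L(\theta,\varepsilon)$ has odd degree over $L$. There are infinitely many of them, and their mutual distances are equal to $R$. Multiplication by $u$ moves each of them by less than $R$. By 3.3(c), for a given solution of \eqref{quad} we can therefore find such a field $L'$ and a point $x_*\in L'$ of the disk with two properties: $x_*$ is not a sum of two squares in $L'$, and the absolute values of $\alpha,\beta,\gamma$ at $x_*$ equal their Gauss norms.

Evaluate \eqref{quad} at $x_*$. If $|\alpha|_2>2$, then $1-\alpha^{-2}$ is a nonzero square in $L'$ by Hensel's lemma. Hence $x_*\gamma^2=\alpha_1^2+\beta^2$ with $0\neq\alpha_1\in L'$. If $\gamma\neq0$, this represents $x_*$ as a sum of two squares. If $\gamma=0$, then $-1$ is a square, and every element of $L'$ is such a sum. Both cases are excluded. Thus $|\alpha|_2\leq2$ and, symmetrically, $|\beta|_2\leq2$. Finally, \eqref{quad} gives $|x_*\gamma^2|_2\leq4$.
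\end{proof}

The strict inequality $R<|\xi|_2$ allows us to eliminate the multiplicities of the poles.

\begin{lemma}\label{L3}
Let $\varphi$ be a rational function satisfying \eqref{bal}. Let $\xi_1,\ldots,\xi_r$ lie in different cells, with $1>|\xi_1|_2\geq\ldots\geq|\xi_r|_2$. Suppose that all poles of $\varphi$ in $|x|_2<1$ belong to the disks $|x-\xi_l|_2\leq R_l$, where $R_l<|\xi_l|_2$, and that $\|\varphi\|_{\xi_l,R_l}\leq M_l$. Then $\ord\varphi\leq n_1+\ldots+n_r$, where the numbers $n_l$ are defined recursively by
\begin{equation}\label{rec}
n_l\log\frac{|\xi_l|_2}{R_l}=\log M_l+\sum_{j<l}n_j\log\frac{|\xi_j|_2}{|\xi_l|_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega_l$ be the cell of $\xi_l$, and put $\rho_l=|\xi_l|_2$ and $\mu_l=-\sum_{\omega\in\Omega_l}m(\omega)$. We have $m(\omega)\geq0$ at all points of $|x|_2<1$ outside these cells. Hence \eqref{bal} gives $\ord\varphi\leq\sum\mu_l$. From \eqref{Gauss} and \eqref{bal} we also obtain
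$$
\log\|\varphi\|_{0,\rho_l}=\sum_{\rho_l<|\omega|_2<1}m(\omega)\log\frac{|\omega|_2}{\rho_l}\geq-\sum_{j<l}\mu_j\log\frac{\rho_j}{\rho_l}.
$$
Next, $\|\varphi\|_{0,\rho_l}=\|\varphi\|_{\xi_l,\rho_l}$, so that
$$
\log\|\varphi\|_{\xi_l,R_l}-\log\|\varphi\|_{0,\rho_l}=\sum_{\omega\in\Omega_l}m(\omega)\log\frac{\max(R_l,|\omega-\xi_l|_2)}{\rho_l}\geq\mu_l\log\frac{\rho_l}{R_l}.
$$
The last step holds because the maximum equals $R_l$ at every pole and is at least $R_l$ at every zero. Adding the two inequalities, we get
$$
\mu_l\log\frac{\rho_l}{R_l}\leq\log M_l+\sum_{j<l}\mu_j\log\frac{\rho_j}{\rho_l}.
$$
By induction, $\mu_l\leq n_l$.
\end{proof}

The last lemma will be needed for the construction. It is a standard consequence of the existence of Mal'cev bases (cf. \cite{Seg}), and we include the proof for completeness.

\begin{lemma}\label{L4}
Let $\Gamma$ be a finitely generated subgroup of $\calU_K$. If $G\in\calU_K$ belongs to the $p$-adic closure of $\Gamma$ for every prime $p$, then $G\in\Gamma$.
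\end{lemma}

\begin{proof}
Let $\Gamma_n$ consist of the elements of $\Gamma$ congruent to $I$ modulo $s^n$. It is finitely generated, being a subgroup of a finitely generated nilpotent group. For $1\leq n<K$, the coefficient of $s^n$ maps $\Gamma_n$ homomorphically onto a free abelian group $\Lambda_n\subset\bQ^{2\times2}$, with kernel $\Gamma_{n+1}$. Lift a basis of each $\Lambda_n$ to $\Gamma_n$, and list the lifts as $E_1,\ldots,E_M$ in order of increasing $n$. Then $\Gamma$ is the set of products $E_1^{e_1}\cdots E_M^{e_M}$ with $e_i\in\bZ$. This product is polynomial in the exponents. By compactness, the $p$-adic closure of $\Gamma$ is the set of such products with $e_i\in\bZ_p$.

Suppose that $G\equiv I\pmod{s^n}$, and write $G$ in this form. The basis of each $\Lambda_j$ remains independent over $\bQ_p$. Hence the exponents belonging to $\Lambda_1,\ldots,\Lambda_{n-1}$ vanish in turn, and the coefficient of $s^n$ in $G$ lies in $\bZ_p\Lambda_n$. This coefficient is rational and $p$ is arbitrary, so it lies in $\Lambda_n$. Multiplying $G$ by an element of $\Gamma_n$, we pass from $n$ to $n+1$. At $n=K$ we arrive at $I$.
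\end{proof}

\section{Proof of Theorem \ref{Th1}}

By Corollary \ref{C1}, the function $\varphi$ has equally many zeros and poles in $|x|_2<1$. By 3.2, it has at most $d(H)$ poles there. Hence $\ord\varphi\leq d(H)$, and \eqref{Kd} follows from \eqref{Kord}.

For $d=0$, equality holds for the Haar filter $(1+z)/2$. Let $d\geq1$ and $\nu=d-1/2$. Following Fettweis \cite{Fet}, we obtain Thiran's function from the classical expansion (see \cite{Wall})
$$
\tanh\nu t=\cfrac{\nu s}{1+\cfrac{(\nu^2-1)s^2}{3+\cfrac{(\nu^2-4)s^2}{5+\cdots}}}\,,
$$
whose $d$-th convergent differs from $\tanh\nu t$ by $O(s^{2d+1})$. The numerator and the denominator of this convergent are the odd and the even part of the polynomial $P_d\in\bQ[s]$, where
$$
P_0=1,\qquad P_1=1+\nu s,\qquad P_{n+1}=(2n+1)P_n+(\nu^2-n^2)s^2P_{n-1}.
$$
Thus $\Theta=P_d/\wdt{P_d}$ satisfies $\Theta\wdt\Theta=1$ and $\Theta=w^\nu+O(s^{2d+1})$.

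The quotients $Q_n=P_n/(sP_{n-1})$ obey
$$
Q_1=\frac1s+\nu,\qquad Q_{n+1}=\frac{2n+1}{s}+\frac{\nu^2-n^2}{Q_n}.
$$
Since $\nu>d-1$, induction gives $\Re Q_n>0$ for $n\leq d$, $\Re s\geq0$ and $s\neq0$. Also $P_d(0)\neq0$. Hence the zeros of $P_d$ lie in $\Re s<0$, and $\Theta$ is analytic for $|w|\leq1$. It follows that
\begin{equation}\label{Thiran}
H(z)=\tfrac12\big(z^{2d-1}+\Theta(z^2)\big)
\end{equation}
is a stable exact filter with $d(H)\leq d$. Near $z=-1$ we have $\Theta(z^2)=(-z)^{2d-1}+O((z+1)^{2d+1})$, so $K(H)\geq2d+1$. By \eqref{Kd}, both inequalities are equalities.

\section{Proof of Theorem \ref{Th2} and of the upper estimate in Theorem \ref{Th3}}

Let $\calP$ be finite. The poles of an exact filter are algebraic and do not lie on $\bT$, so we may discard all other points of $\calP$. The points \eqref{xa} with $a\in\calP$ and $|x(a)|_2<1$ belong to finitely many cells. In each of these cells choose $\xi_l$ and $R_l$ by Lemma \ref{L2}. We take $R_l$ so close to $|\xi_l|_2$ that the disk contains all the points $x(a)$ of its cell. These choices depend only on $\calP$.

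Now let $H$ be any exact filter with poles in $\calP$. Lemma \ref{L3} applies to its function $\varphi$ with $M_l=2|\xi_l|_2^{-1/2}$, and it bounds $\ord\varphi$ in terms of $\calP$ alone. Together with \eqref{Kord}, this proves Theorem \ref{Th2}.

Suppose next that $\calP$ is as in Theorem \ref{Th3}. Then $x(a)$ is $4^{k(a)}$ times the square of a unit of $\bZ_2$, and such a square is congruent to $1$ modulo $8$. Hence, if $k_1<\ldots<k_r$ are the positive elements of $\calK$, we may take
$$
\xi_l=4^{k_l},\qquad R_l=\tfrac12|\xi_l|_2.
$$
The substitution $x=4^{k_l}(1+2y)$ identifies the $l$-th disk with $|y|_2\leq1$. It turns \eqref{quad} into
$$
\alpha^2+\beta^2-(1+2y)(2^{k_l}\gamma)^2=1.
$$
By Lemma \ref{L1}, we may take $M_l=2^{k_l}$. Then \eqref{rec} becomes \eqref{Ndef}, and \eqref{Kord} gives $K(\calP)\leq2N(\calK)+1$.

\begin{remark}\label{RemF}
Inequality \eqref{Kd} and Theorem \ref{Th2} remain valid for filters with coefficients in a fixed real number field $F$ in which $2$ is unramified, such as $\bQ(\sqrt5)$. Indeed, $F$ then embeds into a finite unramified extension of $\bQ_2$. In Lemma \ref{L1} and Corollary \ref{C1}, one replaces $\mathbb F_2$ by the residue field of this extension. In Lemma \ref{L2}, one enlarges $L_0$ so that it contains the extension. Nothing else changes. Some restriction on $F$ is needed in \eqref{Kd}, since the four-tap Daubechies filter has $d=0$, $K=2$ and coefficients in $\bQ(\sqrt3)$.
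\end{remark}

\section{Construction of filters with preassigned poles}

In this section we prove the lower estimate in \eqref{two} and Corollary \ref{Cor1}. Let now $k_1<\ldots<k_r$ be the elements of $\calK$ that exceed $5$. If there are none, the Haar filter suffices. Otherwise, choose $a_l\in\calP$ with $k(a_l)=k_l$, and put
$$
c_l=\frac{a_l+1}{a_l-1}\quad(1\leq l\leq r),\qquad c_0=1,\qquad k_0=0,\qquad x_l=c_l^{-2}.
$$
Thus $|c_l|_2=2^{k_l}$ and $|x_l|_2=4^{-k_l}$. Define positive integers $n_l$ by
\begin{equation}\label{nl}
n_l=k_l-5+2\sum\nolimits_{1\leq j<l}(k_l-k_j)n_j,\qquad 1\leq l\leq r.
\end{equation}
Their sum is $N=N(\calK-5)$. All jets below are taken modulo $s^K$, where $K=2N+1$.

\subsection*{7.1}
By a {\em reflection} we mean a matrix $V=\left(\begin{smallmatrix}p&q\\q&-p\end{smallmatrix}\right)$ with $p,q\in\bQ$ and $p^2+q^2=1$. The matrices
\begin{equation}\label{BP}
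\frac{I+c_lsV}{1-c_ls},\qquad0\leq l\leq r,
\end{equation}
are the usual paraunitary factors of degree one \cite{Vai}. The only pole of \eqref{BP} is $w=a_l$ for $l\geq1$, and $w=\infty$ for $l=0$.

Let $\calG\subset\calU_K$ be the set of jets of all products of factors \eqref{BP} and of scalar series from $1+x\bQ[[x]]$. The product of the factors \eqref{BP} for $V$ and for $-V$ is a scalar. It will be convenient to leave the scalar denominators out, so we also introduce the set $\calG_0$ of jets of all products of matrices $I+c_lsV$ and of scalar series from $1+x\bQ[[x]]$. Every element of $\calG_0$ is a scalar multiple of an element of $\calG$. Since
$$
(I+c_lsV)(I-c_lsV)=(1-c_l^2x)I,
$$
the set $\calG_0$ is a group. Put
$$
V_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
G=\exp\Big(\frac t2V_0\Big)=\begin{pmatrix}\cosh(t/2)&\sinh(t/2)\\ \sinh(t/2)&\cosh(t/2)\end{pmatrix}\in\calU_K.
$$

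It suffices to prove that $G\in\calG_0$. Indeed, some product $U$ of factors \eqref{BP} is then a scalar multiple of $G$ modulo $s^K$. The first column $(A,B)^T$ of $U$ satisfies \eqref{unit} and \eqref{mom}. It therefore defines a stable exact filter with poles in $\calP$ and $K(H)\geq K$.

Observe that
\begin{equation}\label{G2}
G^2=(1-x)^{-1/2}(I+sV_0)\in\calG_0.
\end{equation}
Thus we have to extract one square root in $\calG_0$, and the difficulty is confined to the prime $2$.

\subsection*{7.2}
Put
$$
\bi=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\bj=\begin{pmatrix}s&0\\0&-s\end{pmatrix}.
$$
Identifying scalars with scalar matrices, we have $\bi^2=-1$, $\bj^2=x$ and $\bj\bi=-\bi\bj=sV_0$. For $0\leq l\leq r$, let $\|\cdot\|_l$ be the Gauss norm on the disk $|x-x_l|_2\leq\frac12|x_l|_2$.

Let $\calA$ consist of the matrices $f_0+f_1\bi+f_2\bj+f_3\bj\bi$ with the following properties. The functions $f_i\in\bQ_2(x)$ have no poles, finite or infinite, other than $x_0,\ldots,x_r$; the functions $f_2$ and $f_3$ vanish at infinity; and
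$$
\|f_0\|_l,\ \|f_1\|_l\leq1,\qquad\|f_2\|_l,\ \|f_3\|_l\leq2^{k_l}\qquad(0\leq l\leq r).
$$
Since $\|x\|_l=4^{-k_l}$, the set $\calA$ is a ring. Let $\fm$ be its ideal consisting of the matrices that vanish at $s=0$. Put
$$
\eta_l=\frac{2x}{x_l-x},\qquad J_l=c_l(\eta_l+2)\bj=\frac{2c_l\bj}{1-c_l^2x}.
$$

\begin{lemma}\label{L5}
The ideal $\fm$ is spanned over $\bZ_2$ by the elements
\begin{equation}\label{span}
\eta_l^{n+1},\quad\eta_l^{n+1}\bi,\quad\eta_l^nJ_l,\quad\eta_l^nJ_l\bi\qquad(0\leq l\leq r,\ n\geq0).
\end{equation}
\end{lemma}

\begin{proof}
The function $\eta_l+2=2x_l/(x_l-x)$ satisfies $\|\eta_l+2\|_l=1$. For $j\neq l$,
$$
\|\eta_l+2\|_j=\tfrac12\min(1,4^{k_j-k_l})\leq\min(1,2^{k_j-k_l}).
$$
Hence the elements \eqref{span} belong to $\fm$.

Conversely, take an element of $\calA$ and expand its coefficients $f_i$ in partial fractions. The $l$-th disk contains no pole other than $x_l$. By 3.3(b), the principal part of $f_i$ at $x_l$ belongs to $(\eta_l+2)\bZ_2[\eta_l]$ for $i=0,1$, and to $c_l(\eta_l+2)\bZ_2[\eta_l]$ for $i=2,3$. Subtracting all principal parts leaves a constant element of $\calA$. Thus $\calA$ is spanned by $1$, $\bi$ and \eqref{span}. For an element of $\fm$, evaluation at $s=0$ shows that the coefficients of $1$ and $\bi$ are zero.
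\end{proof}

Let $\fn$ be the set of jets of elements of $\fm$. It is closed under multiplication and its elements are nilpotent, so $I+\fn$ is a group. By Lemma \ref{L5}, $\fn$ is a finitely generated $\bZ_2$-module. The main point of the next lemma is that the constant $16$ depends neither on $K$ nor on the poles.

\begin{lemma}\label{L6}
There is a finitely generated subgroup $\Gamma\subset\calG_0$ whose $2$-adic closure contains $I+16\fn$.
\end{lemma}

\begin{proof}
Fix $l$, and omit it from $c_l$, $\eta_l$ and $J_l$. We have
$$
(1+c\bj)(1-c\bj)^{-1}=1+\eta+J,\qquad J^2=\eta(\eta+2).
$$
Write $(p_1,p_2,p_3)$ for $p_1\bi+p_2J+p_3J\bi$. The conjugations $T$ by $1+c\bj$ and $S$ by $1+\bi$ act as follows:
\begin{align*}
T(p_1,p_2,p_3)&=\big((1+\eta)p_1+\eta(\eta+2)p_3,\ p_2,\ p_1+(1+\eta)p_3\big),\\
S(p_1,p_2,p_3)&=(p_1,\ p_3,\ -p_2).
\end{align*}
Both are automorphisms of the $\bZ[\eta]$-module $\bZ[\eta]^3$. Let $Y$ run over the orbit of $\bi=(1,0,0)$ under the group they generate. The differences $Y-\bi$ belong to $\fm$, and the additive group $\Lambda$ generated by them is invariant under $T^{\pm1}$ and $S^{\pm1}$.

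Put $W=TS$ and $v=W\bi-\bi=(\eta,0,1)\in\Lambda$. Then
$$
Wv=(\eta+\eta^2,1,\eta),\qquad W^{-1}v=(-\eta,-1,0),\qquad(W+W^{-1})v=\eta v.
$$
Hence $\eta^nv=(W+W^{-1})^nv\in\Lambda$ for all $n\geq0$. Applying powers of $S$, we find that $\Lambda$ contains $\eta^n(\eta,0,\pm1)$ and $\eta^n(\eta,\pm1,0)$. Consequently,
\begin{equation}\label{twice}
2\eta^{n+1}\bi,\quad2\eta^nJ,\quad2\eta^nJ\bi\ \in\ \Lambda.
\end{equation}

Conjugation by a nonzero element of $\bQ+\bQ\bi$ preserves the set of reflections, and hence the group $\calG_0$. Thus the jet of each $Y$ has the form $E\bi E^{-1}$ with $E\in\calG_0$. For $Z=Y-\bi$, it follows that
$$
U_Z:=E(1+8\bi)E^{-1}(1+8\bi)^{-1}=I+8Z(1+8\bi)^{-1}\in\calG_0.
$$
For $Z=\eta^{n+1}$, put $U_Z=I+8Z\in\calG_0$. In both cases $U_Z\equiv I+8Z\pmod{64\fn}$.

Now let $l$ vary. By Lemma \ref{L5} and \eqref{twice}, there are finitely many such elements $Z$ whose jets span a $\bZ_2$-module containing $2\fn$. Let $\Gamma$ be generated by the corresponding $U_Z$.

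It remains to apply successive approximation. Let $m\geq0$ and $X\in2^{m+4}\fn$. There are nonnegative integers $e_Z$, divisible by $2^m$, such that $X\equiv8\sum e_ZZ\pmod{2^{m+5}\fn}$. For $n\geq2$, the number $\binom{e_Z}{n}8^n=\frac{e_Z}{n}\binom{e_Z-1}{n-1}8^n$ is divisible by $2^{m+5}$. The binomial formula therefore gives
$$
\prod\nolimits_ZU_Z^{e_Z}\equiv I+8\sum\nolimits_Ze_ZZ\equiv I+X\pmod{2^{m+5}\fn}.
$$
Hence $I+2^{m+4}\fn\subset(I+2^{m+5}\fn)\Gamma$. By iteration, $I+16\fn\subset(I+2^m\fn)\Gamma$ for every $m$. Since $\fn$ is bounded, the lemma follows.
\end{proof}

\subsection*{7.3}
We now use the preassigned poles to show that $G$ is close to $I$ in the required sense.

\begin{lemma}\label{L7}
$G\in I+16\fn$.
\end{lemma}

\begin{proof}
Euler's series for the inverse tangent gives
$$
t=\frac{s}{1-x}\sum_{n=0}^\infty\frac{(-1)^n\,n!}{1\cdot3\cdots(2n+1)}\,\eta_0^n.
$$
Let $f\in\bZ_2[\eta_0]$ be the part of the sum with $n\leq N$. Then $\|f\|_l\leq1$ for all $l$. Put
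$$
\delta=\prod_{j=1}^r\Big(\frac{x}{x-x_j}\Big)^{n_j},\qquad b=\frac{(1-\delta)f}{2(1-x)},\qquad X=b\,\bj\bi.
$$
Since $\delta=O(x^N)$, we have $X\equiv\frac t2V_0\pmod{s^K}$. The function $b$ vanishes at infinity and has no poles other than $x_0,\ldots,x_r$. Let us estimate its norms.

For $j\geq1$, the difference $x/(x-x_j)-1$ has norm $4^{-k_j}$ on the disk with index $0$. Also $\|1-x\|_0=1/2$. Hence
$$
\|b\|_0\leq4\cdot4^{-k_1}\leq2^{-4}.
$$
For $l\geq1$, the norm $\|x/(x-x_j)\|_l$ equals $4^{k_j-k_l}$ if $j<l$, equals $2$ if $j=l$, and equals $1$ if $j>l$. By \eqref{nl}, $\|\delta\|_l=2^{k_l-5}$. Since $\|1-x\|_l=1$, we get
$$
\|b\|_l\leq2^{k_l-4}.
$$
Thus $X\in16\fm$. Finally, $16^n/n!\in16\bZ_2$ for $n\geq1$, so the jet $G=\exp X$ belongs to $I+16\fn$.
\end{proof}

We can now finish the proof of Theorem \ref{Th3}. Adjoin $G^2$ to the group $\Gamma$ of Lemma \ref{L6}. By \eqref{G2}, the result is still a finitely generated subgroup of $\calG_0$. Its $2$-adic closure contains $G$ by Lemma \ref{L7}. For odd $p$, its $p$-adic closure contains $G$ as well, because
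$$
(G^2)^{(p^n+1)/2}=G^{p^n+1}\to G\qquad(n\to\infty).
$$
Lemma \ref{L4} gives $G\in\calG_0$, as required.

\subsection*{7.4}
To prove Corollary \ref{Cor1}, consider $\calK=\{1,\ldots,m\}$. Taking second differences in \eqref{Ndef}, we get $n_{l+1}=4n_l-n_{l-1}$, with $n_0=0$ and $n_1=1$. Hence
$$
n_l=\frac{(2+\sqrt3)^l-(2-\sqrt3)^l}{2\sqrt3},
$$
and $N(\calK)$ lies between two constant multiples of $(2+\sqrt3)^m$.

Let $m=\lfloor\log h\rfloor$. If $a=p/q\in\calP_h$ is in lowest terms and $k(a)>0$, then $2^{k(a)+1}\leq|p-q|<2h$, so $k(a)\leq m$. Adding the points $2^{k+1}+1$, $1\leq k\leq m$, to $\calP_h$ cannot decrease $K(\calP_h)$. Thus \eqref{two} gives the upper bound. On the other hand, $\calP_h$ already contains these points for $k\leq m-2$, and \eqref{two} gives the lower bound.

\section{Numerical examples}

\subsection*{8.1}
For $d=1$ and $d=2$, formula \eqref{Thiran} gives
$$
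\frac{(1+z)^3}{2(3+z^2)}\qquad\text{and}\qquad\frac{(1+z)^5(-1+5z-z^2)}{2(35+14z^2-z^4)}.
$$
For the first of these filters, $A=2/(2-s)$ and $B=s/(2-s)$, so that
$$
\alpha=\frac{4+x}{4-x},\qquad\beta=0,\qquad\gamma=\frac4{4-x},\qquad\varphi=\frac{x}{4-x}.
$$
The zero $x=0$ is balanced by the pole $x=4$, as \eqref{bal} requires. The pole of the filter is $a=-3$, and $k(-3)=1$. Hence the upper estimate in \eqref{two} is attained.

\subsection*{8.2}
The row completed in \cite[Section 8]{EMS} has the pole $-6/5$ outside the disk. Here $k(-6/5)=0$. Thus an exact filter with only this pole has just one vanishing moment, whatever the multiplicity and the numerator are.

Suppose instead that $a\in\bQ$, $|a|>1$ and $k(a)>0$. Then the positive number $c=(a+1)/(a-1)$ has an even denominator, so $2nc$ is an odd integer for some $n\geq1$. Since
$$
\frac{aw-1}{a-w}=\frac{1+cs}{1-cs}=w^c+O(s^3),
$$
the exact filter
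$$
H(z)=\frac12\Big(z^{2nc}+\Big(\frac{az^2-1}{a-z^2}\Big)^n\Big)
$$
has at least three vanishing moments. For $a=5$ and $n=1$ it equals
$$
\frac{(1+z)^3(-1+3z-z^2)}{2(5-z^2)}.
$$
Consequently, for a nonempty set $\calP$ as in Theorem \ref{Th3}, we have $K(\calP)=1$ if and only if $\max\calK\leq0$, and $K(\calP)=3$ whenever $\max\calK=1$.

\subsection*{8.3}
Let $a_1=2^{11}+1$ and $a_2=2^{21}+1$, so that $k(a_1)=10$ and $k(a_2)=20$. Theorem \ref{Th3} gives
$$
11\leq K(\{a_1\})\leq21,\qquad31\leq K(\{a_2\})\leq41,\qquad241\leq K(\{a_1,a_2\})\leq461.
$$
Two poles together can therefore support far more vanishing moments than the sum of what they support separately. By Theorem \ref{Th1}, a filter with these poles and $241$ vanishing moments must use them with total multiplicity at least $120$.

\begin{thebibliography}{99}

\bibitem{Dau}
I.~Daubechies, \emph{Ten lectures on wavelets}, SIAM, Philadelphia, PA, 1992.

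\bibitem{EGL}
L.~Ephremidze, A.~Gamkrelidze, E.~Lagvilava, \emph{An approximation of Daubechies wavelet matrices by perfect reconstruction filter banks with rational coefficients}, Adv. Comput. Math. 38 (2013), 147--158.

\bibitem{EL}
L.~Ephremidze, E.~Lagvilava, \emph{On compact wavelet matrices of rank $m$ and of order and degree $N$}, J. Fourier Anal. Appl. 20 (2014), 401--420.

\bibitem{EMS}
L.~Ephremidze, G.~Mishuris, I.~Spitkovsky, \emph{On the exact spectral factorization of rational matrix functions with applications to paraunitary filter banks}, arXiv:2312.03518 (2023).

\bibitem{Fet}
A.~Fettweis, \emph{A simple design of maximally flat delay digital filters}, IEEE Trans. Audio Electroacoust. 20 (1972), 112--114.

\bibitem{HZ}
B.~Han, X.~Zhuang, \emph{Algorithms for matrix extension and orthogonal wavelet filter banks over algebraic number fields}, Math. Comp. 82 (2013), 459--490.

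\bibitem{HV}
C.~Herley, M.~Vetterli, \emph{Wavelets and recursive filter banks}, IEEE Trans. Signal Process. 41 (1993), 2536--2556.

\bibitem{Kla}
A.~Klappenecker, \emph{Algebraic wavelet filters}, Int. J. Imaging Syst. Technol. 7 (1996), 166--169.

\bibitem{Pou}
Y.~Pourchet, \emph{Sur la repr\'esentation en somme de carr\'es des polyn\^omes \`a une ind\'etermin\'ee sur un corps de nombres alg\'ebriques}, Acta Arith. 19 (1971), 89--104.

\bibitem{Rob}
A.~M.~Robert, \emph{A course in $p$-adic analysis}, Springer, New York, 2000.

\bibitem{Seg}
D.~Segal, \emph{Polycyclic groups}, Cambridge University Press, Cambridge, 1983.

\bibitem{Sel}
I.~W.~Selesnick, \emph{Formulas for orthogonal IIR wavelet filters}, IEEE Trans. Signal Process. 46 (1998), 1138--1141.

\bibitem{Thi}
J.-P.~Thiran, \emph{Recursive digital filters with maximally flat group delay}, IEEE Trans. Circuit Theory 18 (1971), 659--664.

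\bibitem{Vai}
P.~P.~Vaidyanathan, \emph{Multirate systems and filter banks}, Prentice Hall, Englewood Cliffs, NJ, 1993.

\bibitem{Wall}
H.~S.~Wall, \emph{Analytic theory of continued fractions}, Van Nostrand, New York, 1948.

\end{thebibliography}

\end{document}
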